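\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\true}{\mathbf{t}}
\newcommand{\false}{\mathbf{f}}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\Feed}{\mathrm{Feed}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Fin}{\mathrm{End}}

\title{On the complexity of cache analysis for inclusive hierarchies:\\
separating replacement policies at fixed associativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monniaux and Touzeau proved two upper bounds for the exact analysis of a single cache level: it takes polynomial time for every policy if the associativity is fixed, and it is in NP for LRU if the associativity is part of the input.
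We show how far these bounds extend to an inclusive two-level hierarchy, in which the second level sees only the misses of the first, has an unbounded number of sets, and invalidates evicted blocks before the first level is refilled.

At fixed associativity, the analysis is NL-complete if the second level uses LRU.
It is PSPACE-complete if both levels use $2$-way FIFO, or $4$-way PLRU, or $4$-way NMRU.
This separates LRU from these policies without any unproved assumption.
Behind a PLRU or NMRU first level with at least four ways, the analysis is NP-hard for \emph{every} policy that does not behave as LRU, among the deterministic, address-independent policies that fill free lines first.
When the associativities are part of the input, two levels of LRU are PSPACE-complete as well.
As a by-product, we settle the single-level case that was left open: NMRU with an arbitrary initial state.
\end{abstract}

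\section{Introduction}
A bound on the execution time of a program depends on knowing which of its memory accesses may hit the cache and which may miss it.
Monniaux and Touzeau~\cite{MT} studied these two questions, \emph{exist-hit} and \emph{exist-miss}, on control-flow graphs in which every path is feasible.
They proved them NP-complete for the LRU replacement policy and PSPACE-complete for FIFO, PLRU and NMRU.

This gap appears only as the associativity grows, whereas hardware caches have a small associativity and a large number of sets.
For these policies the sets are independent, so that at fixed associativity one can enumerate the states of the relevant set in polynomial time~\cite[\S2]{MT}.
Monniaux and Touzeau ask whether policies can still be distinguished at fixed associativity, and show that strong lower bounds on the exponent would settle major conjectures.

We ask what remains of the polynomial bound, and of the NP bound for LRU, when a second level is added.
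A second level is often \emph{inclusive}: a block that leaves it must leave the first level too.
Its sets then interact through the first level, and the effect of this interaction turns out to depend sharply on the policy.

\begin{definition}[Inclusive hierarchy]\label{def:hierarchy}
The hierarchy $P_1/P_2$ consists of a first level L1, which is one $h$-way set with policy $P_1$, and a second level L2, made of any number of $k$-way sets with policy~$P_2$.
A block is a pair formed of an L2 set number and a name.
An access to a block $x$ proceeds as follows.
\begin{itemize}
\item If $x$ is in L1, then L1 records a hit and L2 is unchanged.
\item Otherwise $x$ is \emph{presented} to its L2 set, which processes it as an access.
If this evicts a block that is in L1, that block is \emph{invalidated}: its L1 line is freed.
Then L1 processes the miss on~$x$.
\end{itemize}
\end{definition}

Thus every block of L1 is in L2.
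If L1 has several sets and the L2 set of a block determines its L1 set, as with the usual indexing by address bits, the system splits into independent copies of this hierarchy.

\begin{definition}[Exist-Hit and Exist-Miss]
The input is a control-flow graph with edges labeled by blocks, two nodes $S$ and $F$, and a block~$a$.
The \emph{exist-hit} (respectively, \emph{exist-miss}) problem asks whether some path from $S$ to $F$, executed on an initially empty hierarchy, ends with $a$ in L1 (respectively, not in~L1).
\end{definition}

A statement about ``the analysis'' applies to both problems.
Unless we say otherwise, the policies and the associativities $h$ and $k$ are constants, and only the program, with the number of L2 sets it uses, grows.
The policy $P_1$ is one of LRU, FIFO, PLRU and NMRU.
The policy $P_2$ may be any deterministic finite-state policy that is independent of addresses and fills free lines first.
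We prove the following.
\begin{itemize}
\item The analysis is NL-complete if $P_2$ is LRU, and also for LRU/FIFO (Section~\ref{sec:fixed}).
For the eleven other pairs of usual policies, with $h=k\geq4$ a power of two, it is PSPACE-complete (Table~\ref{tab:results}).
For FIFO/FIFO, two ways at each level suffice.
\item Let $P_1$ be PLRU or NMRU with $h\geq4$.
The analysis is NP-hard for every $P_2$ that does not behave as LRU.
It is PSPACE-complete if $P_2$ deviates from LRU in a state that some fixed access sequence forces from all states (Theorem~\ref{th:pseudo}).
\item Let $P_1$ be LRU with $h\geq 4$.
The same PSPACE-completeness result holds if, in addition, a hit affects the behavior of $P_2$ in some state that can be forced (Theorem~\ref{th:lru}).
\item If $h$ and $k$ are part of the input, the analysis of LRU/LRU is PSPACE-complete, even with a single L2 set (Theorem~\ref{th:unbounded}).
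\item Single-level NMRU analysis from an arbitrary initial state, with the associativity in the input, is PSPACE-complete (Corollary~\ref{cor:nmru}).
This case is left open in~\cite{MT,M22}.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$P_1\backslash P_2$ & LRU & FIFO & PLRU & NMRU\\\hline
LRU  & NL & NL & PSPACE & PSPACE\\
FIFO & NL & PSPACE & PSPACE & PSPACE\\
PLRU & NL & PSPACE & PSPACE & PSPACE\\
NMRU & NL & PSPACE & PSPACE & PSPACE
\end{tabular}
\caption{The class for which the analysis is complete, under logarithmic-space reductions, when $h=k\geq4$ is a fixed power of two.}
\label{tab:results}
\end{table}

Since $\mathrm{NL}\neq\mathrm{PSPACE}$, the gap in Table~\ref{tab:results} is unconditional, and it occurs at associativities found in processors.
\medskip

The complexity results known to us all concern one level.
Besides~\cite{MT}, they include the NP-hardness of LRU analysis~\cite{TMMR}, the NP-completeness of LRU persistence analysis~\cite{SHR}, and Monniaux's extension to procedure calls, where LRU stays in NP and the other policies become EXPTIME-complete~\cite{M22}.
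All these lower bounds need unbounded associativity.
Sound but inexact analyses of hierarchies are given in~\cite{HP,SR} and, for inclusive ones, by Zhang and Koutsoukos~\cite{ZK}.

From~\cite{MT} we take the Boolean register machine, the idea of recording a violated guard irreversibly in the cache state, the steering of PLRU tags by hits, and the use of a FIFO as a delay line.
It is well known that a block kept busy in L1 ages unnoticed in L2~\cite{Jaleel}, and the Prime+Scope attack uses this to observe evictions~\cite{PTV}.
CacheQuery~\cite{Vila} flushes upper levels by means of blocks from other sets, as we do, and our model of policies follows theirs.
Logic gates on cache states have been built using speculative execution~\cite{Gates}; ours use only memory accesses.

\section{Replacement policies}\label{sec:policies}
\subsection{Fundamental properties}
A \emph{$k$-way policy} is a deterministic finite automaton that manages $k$ lines.
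At each access it learns which line holds the block, or that none does.
In the latter case it chooses a line for the block, and this line must be free if any is.
A \emph{state} consists of the state of the automaton and the contents of the lines.
We consider only states reachable from the empty cache.

We write $s\cdot w$ for the state reached from $s$ by the word $w$, $[s]$ for the set of blocks cached in $s$, and $[w]$ for the set of blocks occurring in~$w$.
Since the automaton does not see names, $\tau(s\cdot w)=\tau(s)\cdot\tau(w)$ for every permutation $\tau$ of the blocks.

\begin{definition}
Two states are \emph{equivalent}, $s\equiv t$, if $[s\cdot w]=[t\cdot w]$ for all~$w$.
\begin{itemize}
\item A state $t$ is \emph{forcible} if there is a word $W_t$ such that $s\cdot W_t\equiv t$ for all states~$s$.
\item The policy \emph{deviates} at $s$, on the word $w$, if $|[w]|\leq k$ and $[w]\not\subseteq[s\cdot w]$.
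\item The policy \emph{ignores hits} at $t$ if $t\cdot c\equiv t$ for all $c\in[t]$.
\end{itemize}
\end{definition}

If $t$ is forcible, then so are $t\cdot u$ and $\tau(t)$, by the words $W_tu$ and $\tau(W_t)$.
We say that a policy \emph{behaves as LRU} if, after every word, it caches the same blocks as $k$-way LRU.

\begin{lemma}\label{lem:onlylru}
A policy that deviates at no state behaves as LRU.
\end{lemma}
\begin{proof}
Run a word $w$ from the empty cache, and let $w'$ be its longest suffix with at most $k$ distinct blocks.
As there is no deviation, the final state contains~$[w']$.
It contains nothing else, because $|[w']|=k$ or $w'=w$.
These are the blocks that LRU caches.
\end{proof}

\subsection{Probes}
L1 can observe only one kind of event in L2: the eviction of a block that L1 has kept since it was last presented.
Every deviation from LRU lets such an event reveal an earlier state.

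\begin{definition}
A \emph{probe} is a word $yvz$, where $y$ and $z$ are distinct blocks that do not occur in the word~$v$.
It is \emph{clean} at $s$ if, when it is run from $s$, no access evicts a block that occurred earlier in the probe, except that $z$ may evict~$y$.
It \emph{succeeds} if $z$ evicts $y$, and \emph{fails} otherwise.
\end{definition}

\begin{lemma}\label{lem:probe}
Assume that a policy deviates at $s$ on~$w$.
Then there are states $s^+,s^-$ and a factor of $w$ that is a probe with the following properties: it is clean and succeeds at $s^+$, and it is clean and fails both at $s^-$ and at the empty state.
If $s$ is forcible, so are $s^+$ and~$s^-$.
\end{lemma}
\begin{proof}
Run $w$ from $s$, up to the first access $z$ that evicts a block $y$ which occurred earlier in~$w$.
Write this prefix as $uyvz$ with $y\notin[v]$, and let $s^+=s\cdot u$.
All blocks of $yv$ are cached when $z$ misses, so $z\notin[yv]$.
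Thus $yvz$ is a probe, which is clean and succeeds at~$s^+$.
It has at most $k$ distinct blocks, so from the empty state it evicts nothing.

The state $s^+\cdot yv$ is full, since $z$ causes an eviction, while $|[yv]|\leq k-1$.
It therefore contains a block $b\notin[yv]$.
Let $\tau$ exchange $b$ and $z$, and let $s^-=\tau(s^+)$.
As $\tau$ fixes $yv$, the run of $yv$ from $s^-$ is the image under $\tau$ of its run from~$s^+$.
Hence it evicts no block that it has already accessed, and it ends with $z$ cached.
The access to $z$ is then a hit.
\end{proof}

\subsection{The usual policies}
An LRU or FIFO state is a queue, which we write oldest block first.
A miss appends the block, after evicting the oldest one if the queue is full.
A hit moves the block to the end under LRU, and does nothing under FIFO.
An invalidated block is deleted from the queue.

The lines of a PLRU cache are the leaves of a complete binary tree, in which each inner node has a tag pointing to one child.
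A miss uses the leftmost free line or, if there is none, the line to which the tags lead.
Each access turns the tags above the line it uses away from that line.

Each line of an NMRU cache has a bit, written as an exponent, which is $0$ if the line is free.
A miss uses the leftmost free line or, if there is none, the leftmost line with bit~$0$.
Each access sets the bit of the line it uses.
If all bits are then $1$, all the other bits are cleared; we call this a \emph{flip}.
After every access, some bit is thus~$0$.

\begin{lemma}\label{lem:reset}
For $k\geq3$, a word of length $O(k)$ leads every $k$-way NMRU state to one and the same state, of the form $z_1^1w_2^0\dots w_k^0$.
\end{lemma}
\begin{proof}
For a set $Z$ of $k$ blocks and $x\in Z$, let $\langle Z;x\rangle$ be the word $XXx$, where $X$ lists $Z\setminus\{x\}$.
We claim that after this word the cache contains exactly $Z$, and only the bit of $x$ is set.

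A pass over $X$ without a flip ends with the $k-1$ blocks of $X$ cached and their bits set, and a further pass then changes nothing.
If the first pass has a flip, then from that point on only lines holding blocks of $X$ have their bit set, so the second pass has no flip.
In both cases $x$ then uses the remaining line and causes a flip.
This proves the claim.
Moreover, if the cache already contained $Z$, all accesses are hits and no block moves.

Now execute the following, where different symbols denote different blocks.
\begin{enumerate}
\item $\langle\{x_1,\dots,x_k\};x_k\rangle$.
The contents are now known, and one bit is set, at an unknown position.
\item $y_1\dots y_{k-1}$.
These misses fill the other lines from left to right, and the last one causes a flip.
The only bit set is that of $y_{k-1}$, in line $k-1$ or $k$, hence not in line~$1$.
\item $z_1\dots z_{k-1}$.
This puts $z_1$ in line~$1$.
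\item $\langle\{z_1,\dots,z_{k-1},y_{k-1}\};z_1\rangle$.
No block moves, and only the bit of line $1$ is set.
\item $w_2\dots w_k\,\langle\{z_1,w_2,\dots,w_k\};z_1\rangle$.
This yields $z_1^1w_2^0\dots w_k^0$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:usual}
FIFO with $k\geq2$, NMRU with $k\geq3$ and PLRU with $k\geq4$ each deviate at a forcible state, on a word of respectively $2$, $3$ and $2+\log_2k$ accesses to pairwise distinct blocks.
For these values of $k$, PLRU and NMRU have a forcible state at which they do not ignore hits.
\end{lemma}
\begin{proof}
NMRU has a forcible state by Lemma~\ref{lem:reset}.
In a full FIFO or PLRU cache, $k$ consecutive misses replace all lines, and the result depends, up to equivalence, only on those $k$ accesses.
This is clear for FIFO.
For PLRU, misses alternate between the two subtrees of each node, so all lines are replaced.
Furthermore, exchanging the subtrees of a node while reversing its tag turns a full state into an equivalent one, so we may assume that all tags initially point left.

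Now access $k+3$ groups of $k$ blocks, all distinct, from any FIFO or PLRU state.
After the first group the cache is full.
Only blocks cached initially can hit, so one of the next $k+1$ groups has no hit.
This group replaces all lines, and all later accesses miss.
Hence the last group leads to a forcible state.

Forcible states are full.
Below, $z$ is an uncached block.
FIFO deviates on $yz$, where $y$ is the oldest block.
PLRU deviates on $yvz$, where $y$ is any cached block and $v$ lists, from the bottom up, one block from each subtree hanging off the path from $y$ to the root: after $v$ the tags lead to~$y$.
For NMRU, the state $z_1^1w_2^1\dots w_{k-1}^1w_k^0$ is forcible, and from there $z_1w_kz$ evicts~$z_1$.

Finally, in a full PLRU or NMRU cache, a hit on the block that the next miss would evict protects it from that miss.
\end{proof}

\subsection{Application to an arbitrary starting NMRU cache}
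Monniaux and Touzeau leave this case open, citing a result that no access sequence yields a fully known NMRU state~\cite[Th.~5]{RGBW}.
That result concerns pairwise distinct accesses, whereas the word of Lemma~\ref{lem:reset} repeats blocks.

\begin{corollary}\label{cor:nmru}
For a single NMRU set with an arbitrary initial state and associativity given in unary, exist-hit and exist-miss are PSPACE-complete, and NP-complete on acyclic graphs.
\end{corollary}
\begin{proof}
For membership, guess the initial state and the path.
With an empty initial state, both problems are PSPACE-hard, and NP-hard on acyclic graphs, on instances with $k\geq3$ and $S\neq F$~\cite[\S7]{MT}.
Given such an instance, add a new starting node.
For each edge from $S$ to a node $p$, labeled $x$, add a path from the new node to $p$ that spells the word of Lemma~\ref{lem:reset}, with $z_1=x$ and all other blocks new.
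The proof of that lemma applies to any initial contents and any bits that are not all~$1$, so this path yields $x^1w_2^0\dots w_k^0$.

The $w_i$ are never accessed again.
Until the next flip, they occupy exactly the lines with bit $0$, which misses fill from left to right, as they would fill free lines.
That flip occurs when the last $w_i$ is replaced.
The execution therefore continues as if $x$ had been accessed in an empty cache.
\end{proof}

\section{Fixed associativity: the tractable cases}\label{sec:fixed}
A hierarchy has exponentially many states in the number of L2 sets, so enumeration no longer takes polynomial time.
In two cases, however, it is enough to follow $h$ sets at a time.

\begin{theorem}\label{th:nl1}
If $P_2$ behaves as LRU, the analysis of $P_1/P_2$ is NL-complete.
\end{theorem}
\begin{proof}
Directed reachability reduces to either problem: label all edges by $a$, or all by another block.

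For membership, we may assume that $P_2$ is LRU.
Consider a \emph{truncated} hierarchy which, after each access, empties every L2 set that has no block in~L1.
We show by induction that it has the same L1 state as the true hierarchy, and that each truncated queue is a suffix of the true queue containing all the L1 blocks of that set.

Hits in L1 and truncations preserve this invariant.
Suppose that $x$ is presented.
If its truncated queue has length $k$, it equals the true one, and both evolve in the same way.
Otherwise the truncated queue evicts nothing.
The true queue can evict only the oldest of $k$ blocks, which is outside the suffix and hence outside~L1.
So no invalidation occurs in either hierarchy, and $x$ goes to the end of both queues, which preserves the invariant.

The truncated hierarchy has at most $h$ nonempty L2 sets.
Its state consists of $O(hk)$ pointers into the input and a constant number of bits, so it can be simulated along a guessed path in logarithmic space.
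\end{proof}

\begin{theorem}\label{th:nl2}
If $P_2$ ignores hits at every state, as FIFO does, the analysis of LRU$/P_2$ is NL-complete.
\end{theorem}
\begin{proof}
Hardness is as above.
Call \emph{unfiltered} the state that an L2 set would have if all accesses to its blocks were presented.
By inclusion, the accesses that are not presented would be hits.
The true and unfiltered states are therefore equivalent, and the block that an access evicts from L2 can be computed from the unfiltered state of its set.

Consider the period that starts after the last access to $a$ and ends when $a$ leaves L1 or the path stops.
Let $Y$ be the set of L1 blocks more recent than $a$; initially $Y=\emptyset$.
Consider an access to $x$, and let $D$ be the set of at most one block that it evicts from~L2.
If $a\in D$, then $a$ leaves~L1.
Otherwise let $Y'=(Y\setminus D)\cup\{x\}$.
If $|Y'|=h$ then $a$ leaves L1, and if not, $Y$ becomes~$Y'$.

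A block of $D$ is in the same L2 set as $x$, so every set accessed during the period keeps a block in~$Y$ as long as $a$ is in~L1.
Hence at most $h$ sets are accessed during the period.
The algorithm guesses these sets in advance and maintains their unfiltered states along a guessed path.
It guesses the last access to $a$, or that there is none, and maintains $Y$ from that point.
It rejects if any guess proves wrong.
This takes logarithmic space.
\end{proof}

\section{Boolean register machine}\label{sec:machine}
A \emph{Boolean register machine} has registers $\rho_1,\dots,\rho_r$, initially $\false$, and a graph whose edges carry guards $\rho_i=b$ or assignments $\rho_i:=b$, with $b\in\{\false,\true\}$.
The problem is whether some path from the initial node to the final node satisfies all its guards.
It is PSPACE-complete, and NP-complete on acyclic graphs~\cite[\S4]{MT}; the reductions given there use logarithmic space.

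We shall store the registers in L2 sets, called \emph{work sets}.
It remains to read them through L1, and to keep one bit that records whether a read has ever failed.
This is the only part that depends on $P_1$, and we isolate it in a definition.
It uses a constant number of other L2 sets, called \emph{reserved}.
A word over names is applied to an L2 set by pairing each name with the number of that set.

\begin{definition}\label{def:driver}
A \emph{driver} for a probe consists of two disjoint classes of states of L1 and the reserved sets, called \emph{good} and \emph{bad}, and of the following words.
The words are fixed, except for the substitution of $x$ or~$j$.
\begin{itemize}
\item $\Init$ leads the empty hierarchy to a good state and accesses no work set.
\item $\Feed(x)$, for a block $x$ of a work set, maps good states to good states and bad states to bad states.
It presents $x$ once, and nothing else, to the work sets.
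\item $\Test(j)$ is executed in a good or bad state, when the probe is clean at the state of work set~$j$.
It presents the probe to set $j$, and nothing to the other work sets.
It ends in a good state if it starts in one and the probe succeeds, and in a bad state otherwise.
\item $\Fin$ is executed in a good or bad state.
Afterwards, one designated block is in L1 if and only if that state was good, and another if and only if it was bad.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reduction}
Assume that $P_2$ deviates at $s$, and that $P_1/P_2$ has a driver for the probe of Lemma~\ref{lem:probe}.
Then the analysis is NP-complete on acyclic graphs.
If $s$ is forcible, it is PSPACE-complete on general graphs, under logarithmic-space reductions.
\end{lemma}
\begin{proof}
For membership, simulate the hierarchy along a guessed path, and use Savitch's theorem in the general case.
For hardness, our graphs begin with $\Init$ and finish with~$\Fin$.
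Reaching $\Fin$ in a good state is an exist-hit question for the first designated block, and an exist-miss question for the second.

Given a CNF formula, use one work set for each occurrence of a literal.
Let $u$ lead the empty state to~$s^+$.
For each variable in turn, the graph offers two branches, one per literal, which feed $u$ to the sets of all occurrences of that literal.
Then, for each clause in turn, it offers a branch $\Test(j)$ for each occurrence $j$ in that clause.
A set is tested at most once.
At that time it is in state $s^+$ if its literal was chosen, and empty otherwise.
So the probe is clean, and it succeeds exactly for the chosen literals.
Some path remains good if and only if the formula is satisfiable.

Now let $s$ be forcible, and consider a register machine.
Use $2r$ work sets $(i,b)$.
We encode the value $b$ of $\rho_i$ by having set $(i,b)$ in a state equivalent to $s^+$, and set $(i,\neg b)$ in a state equivalent to~$s^-$.
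Let $\psi_{i,b}$ feed $W_{s^+}$ to set $(i,b)$ and $W_{s^-}$ to set $(i,\neg b)$.
It establishes this encoding whatever the previous states of the two sets.
After $\Init$, execute $\psi_{1,\false}\dots\psi_{r,\false}$.
Replace each assignment $\rho_i:=b$ by $\psi_{i,b}$, and each guard $\rho_i=b$ by $\Test((i,b))\,\psi_{i,b}$.

Along any path, the work sets encode some valuation at each node of the machine, so every probe is clean.
As long as all guards are satisfied, this valuation is that of the machine, all probes succeed, and the state is good.
The first violated guard runs the probe at a state equivalent to $s^-$, and from then on the state is bad.
Each edge is replaced by a path of constant length, so the reduction uses logarithmic space.
\end{proof}

In the next three sections we construct drivers.
A \emph{service block} is a block that is the only one used in its reserved set.
It is never invalidated, and accessing it never causes an invalidation.

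\section{FIFO at the first level}
Let $h\geq2$, and let $c,d,f_1,\dots,f_{h-1}$ be service blocks.
The queue $\alpha f_1\dots f_{h-1}$ is good if $\alpha=c$ and bad if $\alpha=d$.
Since every block is eventually pushed out, this bit has to be copied at each turn of the queue.

A full queue has \emph{type $c$} if its oldest block is $c$ and it does not contain~$d$.
It has \emph{type $d$} if it does not contain $c$, and contains $d$ at most as its oldest block.
In both cases we also require each $f_i$ to be absent or in position $i+1$.
Two facts hold from a queue of type~$\alpha$.
\begin{enumerate}
\item[(a)] The word $cdc$ causes exactly two evictions and leaves $\alpha$ as the newest block.
Indeed, for type $c$ the accesses are a hit, a miss that evicts $c$, and a miss.
For type $d$ they are two misses and a hit.
\item[(b)] The first access to $f_i$ is a miss if at least $i+1$ evictions precede it.
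\end{enumerate}

\begin{lemma}\label{lem:fifo}
If $P_1$ is FIFO, there is a driver for every probe that consists of at most $h$ accesses to pairwise distinct blocks.
\end{lemma}
\begin{proof}
Let the probe be $yvz$, with $m=|v|\leq h-2$.
Let $R=cdc\,f_1\dots f_{h-1}$.
By (a) and (b), $R$ leads any queue of type $\alpha$ to $\alpha f_1\dots f_{h-1}$.
Define
\[
\Feed(x)=cdc\;x\,f_2\dots f_{h-1}\;R,\qquad
\Test(j)=cdc\;yvz\,f_{m+2}\dots f_{h-1}\;R.
\]
From $\alpha f_1\dots f_{h-1}$, the part of $\Feed(x)$ before $R$ yields $\alpha xf_2\dots f_{h-1}$, which has type~$\alpha$.

In $\Test(j)$, the accesses of $yv$ all miss, and they invalidate nothing because the probe is clean.
As $m\leq h-2$, both $\alpha$ and $y$ are still in L1 when $z$ is presented.
By (b), the accesses to $f_{m+2},\dots,f_{h-1}$ all miss.
If the probe succeeds, $y$ is invalidated and $z$ evicts nothing from L1, so the queue before $R$ is $\alpha\,vz\,f_{m+2}\dots f_{h-1}$, of type~$\alpha$.
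If it fails, there is one more eviction, and the queue is $yvz\,f_{m+2}\dots f_{h-1}$, of type~$d$.

Finally, $\Init=cf_1\dots f_{h-1}$, the word $\Fin$ is empty, and the designated blocks are $c$ and~$d$.
\end{proof}

\begin{example}
For $h=2$, we have $\Test(j)=cdc\,yz\,cdc\,f_1$.
From the good queue $cf_1$, the word $cdc\,y$ leads to $cy$.
If $z$ invalidates $y$, the queue becomes $cz$, then $dc$, then $cf_1$.
Otherwise it becomes $yz$, then $cd$, then $df_1$.
\end{example}

Lemmas \ref{lem:probe}, \ref{lem:usual}, \ref{lem:reduction} and~\ref{lem:fifo} give the following.

\begin{theorem}\label{th:fifo}
The analysis is PSPACE-complete, and NP-complete on acyclic graphs, for FIFO/FIFO with $h,k\geq2$, for FIFO/NMRU with $h,k\geq3$, and for FIFO/PLRU with $k\geq4$ and $h\geq2+\log_2k$.
\end{theorem}

\section{PLRU and NMRU at the first level}
\subsection{Reduction to four ways}
If $h>4$, we fill $h-4$ lines with additional service blocks, the \emph{padding}, during~$\Init$.

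For PLRU, the padding is loaded last, so that the other four lines form the leftmost subtree of that size.
Before each later access we insert, from the bottom up, a hit in each subtree hanging off the path from this subtree to the root.
The tags then lead to this subtree, and its own tags are unchanged.

For NMRU, the padding is loaded first.
Before each access after $\Init$, we insert a hit on every padding block.
This sets the padding bits, so a flip occurs exactly when the bits of the other four lines are all set.
In particular, one of those four bits is $0$ between accesses, and the inserted hits cause no flip.

In both cases the four lines behave as a $4$-way cache with the same policy.
We assume $h=4$ from now on.

\subsection{The driver}
Let $c,d,e,p,q$ be service blocks.
Lines 1 and 2 store the bit.
\begin{itemize}
\item For PLRU they hold $\alpha$ and $e$, where $\alpha\in\{c,d\}$.
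We let $\bar x$ be the word~$ex$.
\item For NMRU they hold $\alpha^0\beta^0$, where $\{\alpha,\beta\}=\{c,d\}$.
We let $\bar x$ be the word~$cdx$.
\end{itemize}
Lines 3 and 4 form the \emph{window}, written $(w,w')$ if they hold $w$ and $w'$ and the latter was used more recently.
For NMRU, we require $w$ to have bit $0$ and $w'$ to have bit~$1$.

If $x\notin\{c,d,e,w'\}$ and no invalidation occurs, then $\bar x$ turns the window $(w,w')$ into $(w',x)$ and preserves lines 1 and~2.
For PLRU, this is because the hit on $e$ makes the tags lead to~$w$.
For NMRU, the hits on $c$ and $d$ leave only $w$ with bit $0$, so $x$ uses its line and causes a flip.

A state of the above form with window $(q,p)$, and with $p$ in line~4, is good if $\alpha=c$ and bad if $\alpha=d$.

\begin{lemma}\label{lem:pseudo}
If $P_1$ is PLRU or NMRU and $h\geq4$, there is a driver for every probe.
\end{lemma}
\begin{proof}
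Take $\Init=ceqp$ for PLRU and $\Init=cdqp$ for NMRU.
Let $\phi_w(x)=\bar w\,\bar x\,\bar w\,\bar p$, where $x\neq w$ is a block of a work set.
From the window $(w,p)$, and provided that $x$ does not evict $w$ from L2, this word presents $x$ once, does not present $w$, and restores the window, each block in its former line.
We can thus take $\Feed(x)=\phi_q(x)$.
For a probe $yv_1\dots v_mz$, let
\[
\Test(j)=\bar y\,\bar p\;\phi_y(v_1)\dots\phi_y(v_m)\;K,
\qquad
K=\begin{cases} eyz\;ecd\;eqep&\text{for PLRU,}\\ yz\;cd\;cqp&\text{for NMRU.}\end{cases}
\]
As the probe is clean, the part before $K$ presents exactly $yv_1\dots v_m$ to set~$j$.
It ends with $y$ in line 3 and the window $(y,p)$.
In $K$, the access to $y$ hits and $z$ is presented.
It remains to follow the effect of $K$ on~L1.

\emph{PLRU.}
A miss goes to the half of the tree that was not used last, and there to the line that was not used last.
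After $ey$, the tags lead to~$\alpha$.
\begin{itemize}
\item If the probe succeeds, $z$ takes the line of~$y$.
In $ecd$, one of $c$ and $d$ is $\alpha$ and hits.
The other misses just after a hit in the left half, so it goes to the right half.
The left half still holds $\alpha$ and~$e$.
\item If the probe fails, $z$ replaces~$\alpha$.
Then $e$ hits, $c$ misses into the right half, and $d$ misses into the left half, where it replaces~$z$.
The left half holds $d$ and~$e$.
\end{itemize}
In both cases, exactly one of $c$ and $d$ has entered the right half.
It has replaced $p$ in line 4, since line 3 had been used more recently.
So $eqep$ puts $q$ in line 3 and $p$ in line~4, as required.
The word $\Fin$ is empty, and the designated blocks are $c$ and~$d$.

\emph{NMRU.}
After the access to $y$, the state is $\alpha^0\beta^0y^1p^1$.
\begin{itemize}
\item If the probe succeeds, $z$ yields $\alpha^0\beta^0z^1p^1$.
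Then $cd$ causes a flip, and the second $c$ yields $\alpha^1\beta^1z^0p^0$.
Finally $qp$ yields $\alpha^0\beta^0q^0p^1$.
\item If the probe fails, $z$ yields $z^1\beta^0y^1p^1$.
Whether it hits or misses, $c$ yields $z^0c^1y^0p^0$.
Then $dc$ yields $d^1c^1y^0p^0$, and $qp$ yields $d^0c^0q^0p^1$.
\end{itemize}
Take $\Fin=e$, a miss that evicts~$\alpha$.
Afterwards $d$ is in L1 exactly if the state was good, and $c$ exactly if it was bad.
\end{proof}

\begin{theorem}\label{th:pseudo}
Let $P_1$ be PLRU or NMRU with $h\geq4$, and let $P_2$ be any policy.
\begin{enumerate}
\item If $P_2$ behaves as LRU, the analysis is NL-complete.
\item Otherwise it is NP-hard, and NP-complete on acyclic graphs.
\item If $P_2$ deviates at a forcible state, it is PSPACE-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
The first item is Theorem~\ref{th:nl1}.
The others follow from Lemmas \ref{lem:onlylru}, \ref{lem:reduction} and~\ref{lem:pseudo}.
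\end{proof}

Unless $\mathrm{P}=\mathrm{NP}$, LRU is thus the only policy that can be analyzed in polynomial time behind such a first level.

\section{LRU at the first level}
An LRU cache forgets its past, so we shall store the bit in a reserved L2 set.
The only way for L1 to influence that set is to present, or not to present, an access that hits there.
By Theorem~\ref{th:nl2}, we need to assume that such a hit has an effect.
We first show that some such effect can be read back through~L1.

\subsection{Observing a hit}
\begin{lemma}\label{lem:hit}
Assume that a policy deviates at some forcible state, and does not ignore hits at some forcible state.
Then there are a forcible state $t$, a block $c\in[t]$ and a word $uyvz$ with $y\notin[vz]$ such that, in the runs of this word from $t$ and from $t\cdot c$, the block $y$ is not evicted during $v$, and $z$ evicts $y$ in exactly one of the two runs.
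\end{lemma}
\begin{proof}
Write $s\approx s'$ if $[s\cdot w]\cap[w]=[s'\cdot w]\cap[w]$ for all~$w$.
This equivalence relation is coarser than $\equiv$, and is preserved by accesses and by permutations of blocks.
We claim that $t\cdot c\not\approx t$ for some forcible $t$ and some $c\in[t]$.

Suppose not.
By the second hypothesis, there are a forcible $t_0$, a block $c\in[t_0]$ and a word $w$ such that $t_0\cdot w$ and $t_0\cdot cw$ cache different sets of blocks.
Call these two forcible states $t_1$ and $t_2$, in such an order that there is a block $b\in[t_1]\setminus[t_2]$.
From $t_0\cdot c\approx t_0$ we get $t_1\approx t_2$, and therefore
\[ t_2\cdot b\approx t_1\cdot b\approx t_1\approx t_2 .\]
For $x\notin[t_2]$, exchanging $b$ and $x$ fixes $t_2$, so $t_2\cdot x\approx t_2$.
For $x\in[t_2]$ the same holds by our supposition.
By induction, $t_2\cdot w'\approx t_2$ for all words~$w'$.
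Taking $w'=W_{t'}$, we obtain $t'\approx t_2$ for every forcible~$t'$.
But Lemma~\ref{lem:probe} gives forcible states $s^+$ and $s^-$, and its probe shows that $s^+\not\approx s^-$.
This proves the claim.

Take a shortest word $w$ whose runs from $t$ and $t\cdot c$ disagree on whether some $y\in[w]$ is cached at the end.
The last block of $w$ is cached in both, so $w=uyvz$ with $y\notin[vz]$.
By minimality, the runs agree on $y$ after $uyv$.
An access to another block cannot load $y$, so in both runs $y$ is cached throughout $v$, and in exactly one it is evicted by~$z$.
\end{proof}

\subsection{The driver}
Let $h\geq4$, and let $f_1,\dots,f_h$ be service blocks.
For a list $H$ of at most three other blocks, let $N_H=Hf_1\dots f_{h-|H|}$.
We say that L1 \emph{holds} $H$ if its queue is~$N_H$.
If all blocks of $H$ are in L1, executing $N_H$ makes L1 hold $H$, and presents only service blocks.

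Suppose that L1 holds $H$, that $x$ is neither a service block nor in $H$, and that presenting $x$ evicts no block of $H$ from~L2.
Then the word $Hx$ presents only $x$, and leaves $H$ and $x$ in L1, since the victim is~$f_1$.
To \emph{pass} $x$ is to execute $HxN_H$, after which L1 holds~$H$.
To \emph{keep} $x$, when $|H|\leq2$, is to execute $HxN_{Hx}$, after which L1 holds~$Hx$.

\begin{lemma}\label{lem:lru}
If $P_1$ is LRU with $h\geq4$, and $P_2$ satisfies the hypotheses of Lemma~\ref{lem:hit}, there is a driver for every probe.
\end{lemma}
\begin{proof}
Take $t$ and $c$ from Lemma~\ref{lem:hit}, and call its word the \emph{reading word}.
Of $t$ and $t\cdot c$, let $t^+$ be the state from which its last access evicts $y$, and let $t^-$ be the other.
The word $W_t$ leaves $c$ cached even from the empty state, so $W_t=W'cW''$ with $c\notin[W'']$.
From any state, $c$ is cached at the end of $W_t$, and so it is not evicted during~$W''$.

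A \emph{gate} involves a target set and one or two source sets, all distinct.
Source $i$ comes with a word $u_iy_iv_iz_i$, such that $y_i\notin[v_iz_i]$ and $y_i$ is not evicted during $v_i$ when the word is run from the current state of that set.
The source is \emph{true} if $z_i$ then evicts~$y_i$.
The gate starts with L1 holding the empty list $\varepsilon$, and proceeds as follows.
\begin{enumerate}
\item Present $W'cW''$ to the target, keeping the displayed $c$ and passing all other accesses.
\item For each source, present $u_iy_iv_i$, keeping the displayed $y_i$ and passing all other accesses.
Now L1 holds $cy_1$ or $cy_1y_2$.
\item Access $z_1$, and then $z_2$ if there are two sources.
\item Access $c$, then execute $N_\varepsilon$.
\end{enumerate}
At the start of step 3, the oldest block of L1 is $c$, and $y_i$ is the only block of source $i$ in~L1.
Each $z_i$ misses in L1, and frees a line exactly when its source is true.
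So $c$ survives step 3 if and only if all sources are true.
In that case step 4 does not present $c$, and the target is left equivalent to~$t$.
Otherwise $c$ is presented, and the target is left equivalent to $t\cdot c$.
Reading $t^+$ as true and $t^-$ as false, every gate thus computes the conjunction of its sources if $t^+=t$, and every gate computes the negated conjunction if $t^+=t\cdot c$.

Reserve two sets $A$ and~$B$.
A state in which L1 holds $\varepsilon$ is good if $A$ is equivalent to $t^+$, and bad if $A$ is equivalent to~$t^-$.
The word $\Init$ executes $N_\varepsilon$ and passes $W_{t^+}$ to~$A$.
The word $\Feed(x)$ passes~$x$.
The word $\Test(j)$ consists of two gates.
The first has target $B$ and two sources: $A$ with the reading word, and $j$ with the probe.
The second has target $A$ and the single source $B$, with the reading word.
If there are negations they cancel, so $A$ becomes true exactly when it was true and the probe succeeds.

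Finally, $\Fin$ consists of steps 1 to 3 of a gate with target $B$ and the single source~$A$.
From a good state it invalidates $y_1$ and leaves $c$ in~L1.
From a bad state it evicts $c$ and leaves~$y_1$.
These are the designated blocks.
\end{proof}

With Lemma~\ref{lem:reduction}, this gives the following.

\begin{theorem}\label{th:lru}
Let $h\geq4$.
If $P_2$ deviates at some forcible state and does not ignore hits at some forcible state, the analysis of LRU$/P_2$ is PSPACE-complete, and NP-complete on acyclic graphs.
\end{theorem}

\begin{corollary}
Table~\ref{tab:results} holds, and the problems in its PSPACE entries are not in~NL.
\end{corollary}
\begin{proof}
The NL entries are Theorems \ref{th:nl1} and~\ref{th:nl2}.
The others follow from Lemma~\ref{lem:usual} and Theorems \ref{th:fifo}, \ref{th:pseudo} and~\ref{th:lru}, since $k\geq2+\log_2k$ for $k\geq4$.
The class NL is closed under logarithmic-space reductions, and differs from PSPACE by Savitch's theorem and the space hierarchy theorem.
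\end{proof}

\subsection{Extension to unbounded associativity}
We turn to the second upper bound of~\cite{MT}.
For one LRU level, a witness path can be shortened because only the blocks accessed since the last access to $a$ matter.
A second level can instead detect whether either of two blocks has \emph{ever} missed again in L1, and this constrains the whole path.

\begin{theorem}\label{th:unbounded}
If $h$ and $k$ are given in unary in the input, the analysis of LRU/LRU is PSPACE-complete, even with a single L2 set.
\end{theorem}
\begin{proof}
Membership is as in Lemma~\ref{lem:reduction}.
Given a machine with $r\geq1$ registers, take $h=r+2$ and $k=3r+3$.
At first we use only the $k$ blocks $c_0$, $c_1$, $d$, $g_1,\dots,g_r$ and $a_{i,b}$, for $1\leq i\leq r$ and $b\in\{\false,\true\}$.
During this time L2 evicts nothing, and L1 is an ordinary LRU cache.
\begin{itemize}
\item The prologue is $c_0c_1d$, then $c_0c_1a_{i,b}$ for each pair $(i,b)$, then $c_0c_1X_0$ with $X_0=a_{1,\false}\dots a_{r,\false}$.
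\item A guard $\rho_i=b$ or an assignment $\rho_i:=b$ is replaced by $c_0Xc_1X'$.
Each of $X$ and $X'$ offers, for each $l\neq i$ in turn, a choice between $a_{l,\false}$ and $a_{l,\true}$.
In addition $X'$ accesses $a_{i,b}$, and so does $X$ in the case of a guard.
\item The epilogue begins with $c_0c_1\,g_1\dots g_r\,c_0c_1$.
\end{itemize}
Call a path \emph{good} if all its accesses to $c_0$ and $c_1$, except the first to each, hit in~L1.
From the end of the prologue, a path spells
\[ c_0c_1X_0\;c_0X_1c_1X_2\;\dots\;c_0X_{2n-1}c_1X_{2n}\;c_0c_1\,g_1\dots g_r\,c_0c_1 .\]
A repeated access hits if and only if at most $h-1=r+1$ other blocks were accessed since the previous one.
For $j\geq1$, the access just after $X_j$ therefore hits if and only if $|[X_{j-1}]\cup[X_j]|\leq r$.
All other repeated accesses to $c_0$ and $c_1$ hit.
Each $X_j$ of even index has $r$ blocks and describes a valuation.
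The path is thus good if and only if each $[X_j]$ of odd index is included in both of its neighbors.
For a guard, this says that the valuation is unchanged and satisfies the guard.
For an assignment, it says that the other registers are unchanged.
Hence good paths correspond to the executions of the machine.

At this point the queue of L1 is $g_1\dots g_rc_0c_1$, and L2 is full.
On a good path, the two oldest blocks of L2 are $c_0$ and~$c_1$.
On any other path, one of them was presented after $d$, as were all $a_{i,b}$ and $g_i$, so $d$ is among the two oldest.
Continue with two new blocks $z_1z_2$, which evict the two oldest blocks of~L2.
On a good path they take the L1 lines of $c_0$ and $c_1$, and $g_1$ stays in~L1.
Otherwise, the one that evicts $d$ frees no line of L1, so it evicts the oldest block of L1, which is $g_1$ unless $g_1$ has already left.
Thus $g_1$ is in L1 if and only if the path is good.
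This proves hardness for exist-hit.

For exist-miss, append $g_1f_1\,g_1f_2\dots g_1f_\ell$, with $\ell=k-r-1$ new blocks~$f_i$.
On a good path, these accesses to $g_1$ are not presented.
In L2, the block $g_1$ is already followed by the $r+1$ blocks $g_2,\dots,g_r,z_1,z_2$, so $f_\ell$ evicts it and it is invalidated.
On any other path, the first of these accesses presents $g_1$, and only $\ell<k$ blocks follow, so $g_1$ stays in both levels.
Thus $g_1$ ends outside L1 if and only if the path is good.
\end{proof}

\section{Conclusion and future work}
Under the usual complexity assumptions, neither upper bound of Monniaux and Touzeau extends in full to an inclusive hierarchy.
The NP bound for LRU fails with a single second-level set.
The polynomial bound at fixed associativity survives when the second level uses LRU and, behind a PLRU or NMRU first level with at least four ways, in no other case.
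The reason is Lemma~\ref{lem:probe}: under every other policy, whether a block is evicted may depend on the state before its last access, and invalidations expose that state.
In our simulation each pair of second-level sets stores one bit, so hardness comes from the number of sets, which is the parameter that is large in processors.

Several cases remain open.
We have not classified LRU first levels with two or three ways, nor FIFO first levels too small for Lemma~\ref{lem:fifo}.
For a policy that deviates only at states that cannot be forced, Theorem~\ref{th:pseudo} gives only NP-hardness.
Our gadgets also use the order of events in Definition~\ref{def:hierarchy}, and do not cover a first level that chooses its victim before the invalidation arrives.
Finally, our results do not determine the best exponent for a single level at fixed associativity, the other question raised in~\cite[\S2]{MT}.

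\end{document}
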